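# Bounding Every Source's Latency in Single-Target Oblivious Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fractional oblivious routing to a single target in an undirected network whose link latencies are proportional to their loads. In this model the *average* latency can be kept within a logarithmic factor of the optimum (Harsha, Hayes, Narayanan, Räcke and Radhakrishnan). We ask whether the same can be promised to *every source*, where the latency of a source is the mean latency of its traffic.

We give a polynomial-time scheme under which, for all demands, every source has latency at most $\ln k+\ln\ln k+O(1)$ times its latency in the optimal routing. Here $k$ is the number of potential sources, and the order $\log k$ is optimal in the worst case. Electrical routing can miss this benchmark by a factor $\Omega(n)$ on $n$ nodes, even when $k=2$.

The same scheme is $O(\log k\cdot\min\{p,\log (nU)\})$-competitive for the demand-weighted $\ell_p$-mean of the sources' latencies, for all $p\in[1,\infty]$ at once, where $U$ is the ratio of the largest to the smallest link resistance. We prove a lower bound of $\Omega(\log n\cdot\min\{p,\log n\})$ for all oblivious schemes, already with $U=1$. Hence, for polynomially bounded $U$, the best competitive ratio for the latency of the slowest source is $\Theta(\log^2 n)$.

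Finally, no polylogarithmic guarantee for every source is possible with two source–target pairs, or with latencies proportional to any other positive power of the load.

## 1 Introduction

An oblivious routing scheme fixes the routes of each source before the demands are known. Its quality is usually measured by one number for the whole network, such as the congestion or the total latency. A user of the network cares about a different number: the delay of its own traffic. A scheme that is good on average may treat a particular user very badly, and it cannot react when this happens.

We study this issue in the model of Harsha, Hayes, Narayanan, Räcke and Radhakrishnan [8]. The network is undirected, traffic may be split among paths, and all of it goes to one target. A link $e$ carrying load $x$ has latency $r_ex$, where $r_e$ is called its resistance. They analyzed the *naïve* algorithm, in which each source uses the electrical flow that would be best if it were alone. They proved that it is $O(\log n)$-competitive for average latency.

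This model has a canonical benchmark for each individual source. The routing of minimum total latency is also the selfish (Wardrop) equilibrium, and in it all the paths used by a source have the same latency. So one can ask:

> *Is there an oblivious scheme under which no source is ever much slower than it would be in the optimal routing?*

The naïve algorithm is not such a scheme. Indeed, it is remarked in [8, Section 3] that its cost cannot be compared with the optimum separately for each pair of sources. We will see that such a pairwise comparison is exactly what the question asks for, and that a different scheme satisfies it. Throughout, the latency of a source means the average over the paths carrying its traffic.

MAIN THEOREM. *Consider an undirected network with one target, $k\ge2$ potential sources, and latencies proportional to load. One can compute in polynomial time a fractional oblivious routing scheme such that, for all demands, every active source has latency at most $\ln k+\ln\ln k+O(1)$ times its latency in the routing that minimizes total latency.*

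The bound depends neither on the size of the network nor on the resistances. Averaging it over the sources recovers the competitive ratio of [8].

Control of each source also gives control of objectives that penalize slow sources more than the average does. For the $\ell_p$-mean of the sources' latencies we compare our scheme with the best routing *for that objective*. We find that the best possible competitive ratio is
$$\Theta(\log n\cdot\min\{p,\log n\}).$$
This holds for $1\le p\le\log n$ with arbitrary resistances, and for all $p\in[1,\infty]$ with polynomially bounded resistances. One scheme attains the upper bound for all these $p$. The lower bound also shows that the order of the Main Theorem is optimal.

We further show that the Main Theorem is special to this model. With latencies $r_ex^\alpha$, for any fixed positive $\alpha\neq1$, every scheme loses a polynomial factor for some source on some network. With two source–target pairs the loss is unbounded, even on four nodes.

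**Proof Techniques.** Our scheme is a small change to the naïve one. A source injects a unit of current, and *every* potential source withdraws a small amount $\delta<1/k$. The source keeps the part of the current that reaches the target and rescales it.

The withdrawals keep a source out of regions where its own potential is negligible compared with that of another source. So two sources share a link only where their potentials are within a factor $1/\delta$ of each other, which leaves $O(\log(1/\delta))$ scales for the ratio. An inequality for the energy of the minimum of two potentials shows that each scale costs no more than a constant times the pair's share of the optimum. Splitting by the scale of a ratio is also the idea of [8, Lemma 3.1]. There it is applied to currents, and the extreme scales leave an additive error.

For $\ell_p$-means we show that the equilibrium is within a factor $O(p)$ of the best routing. Our lower bound starts from the random subcube argument of [8, Section 5]. We add a Hamming ball, whose center suffers under every oblivious scheme, and parallel links, which let an adaptive routing protect that center. A hierarchy of resistances prevents the scheme from escaping through short paths.

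### 1.1 Related Work.

Räcke [11] obtained the optimal ratio $O(\log n)$ for congestion. Englert and Räcke [3] obtained $O(\log n)$ for every $\ell_p$-norm of the link loads, which gives $O(\log^2 n)$ for total latency with arbitrary source–target pairs. Electrical routing was analyzed in [9, 10]. Building on the localization of electrical flows [14, 7], Goranci, Henzinger, Räcke and Sricharan [6] recently showed that for each $p$ a single choice of resistances makes it $O(\log n)$-competitive.

All these results bound norms of the *link loads*, which need not control the load-dependent latency of a given *source*. Hop-constrained oblivious routing [5] does constrain individual paths, but it bounds their number of links. For single-target average latency, the published lower bound for arbitrary schemes is $\Omega(\sqrt{\log n})$ [8]. We know of no earlier oblivious guarantee for individual latencies against the benchmark used here.

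Individual latencies have been studied when the demands are known. Roughgarden [12] compared a user's latency in the optimum with its latency at equilibrium. Correa, Schulz and Stier-Moses [1] studied the maximum latency. They showed that with several sources and one sink an equilibrium can be arbitrarily far from optimal for it, even with linear latencies. For the agreement of optimum and equilibrium under proportional latencies see [13], and for electrical networks see [2].

## 2 Definitions, problem statement, results.

A network is a connected simple graph $G=(V,E)$ on $n$ nodes with resistances $r_e>0$, a target $t$, and a set $S\subseteq V\setminus\{t\}$ of $k\geq 2$ sources. We write $U=\max_e r_e/\min_e r_e$. In examples we allow parallel edges, since subdividing an edge removes them and changes no latency. Each edge has an arbitrary orientation, which fixes the sign of a flow on it.

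**Definition 2.1. (Routing, latency, overlap)** *A routing $f=\langle f_i:i\in S\rangle$ consists of a unit flow $f_i$ from each $i$ to $t$. For a nonzero demand vector $D\in\mathbb R_{\ge0}^S$, let*
$$\operatorname{load}(e)=\sum_jD_j|f_j[e]|,\qquad \operatorname{lat}_i(f,D)=\sum_e r_e\,|f_i[e]|\operatorname{load}(e).$$
*The overlap of two sources is $K_f(i,j)=\sum_e r_e|f_i[e]\,f_j[e]|$. Thus*
$$\operatorname{lat}_i(f,D)=\sum_jK_f(i,j)D_j.\tag{2.1}$$

An oblivious scheme is a routing chosen before $D$ is known. The total latency is $\sum_iD_i\operatorname{lat}_i=\sum_er_e\operatorname{load}(e)^2$.

**The benchmark:** Let $g_i(v)\geq 0$ be the potential at $v$ when $t$ is grounded and a unit current is injected at $i$. The Green function $g(i,j)=g_i(j)$ is symmetric. The naïve scheme takes $f_i$ to be the current of $g_i$. Put
$$\varphi_D=\sum_jD_jg_j.\tag{2.2}$$

**Fact 2.2.** *In a routing of minimum total latency, each source $i$ with $D_i>0$ has latency $\varphi_D(i)$.*

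Indeed, by Thomson's principle [2] such a routing splits the current of $\varphi_D$ among the sources without cancellation. The latency of each edge is then its potential drop.

**Problem statement:** The *individual ratio* of a scheme $f$ is the least $C$ such that $\operatorname{lat}_i(f,D)\le C\varphi_D(i)$ for all $D$ and all $i$ with $D_i>0$. Equivalently, it is the least $C$ such that
$$K_f(i,j)\le C\,g(i,j)\qquad\text{for all }i,j\in S.\tag{2.3}$$
One direction follows from (2.1) and (2.2). For the other, give $j$ demand $1$ and let the demand of $i$ tend to $0$.

The Main Theorem takes the following form.

THEOREM 2.3. *For every network and every $0<\delta<1/k$, the scheme of Section 3 has individual ratio at most*
$$\frac{\ln(1/\delta)+3}{(1-k\delta)^2}.$$
*For $\delta=1/(k(2+\ln k))$ this is $\ln k+\ln\ln k+O(1)$.*

**Other objectives:** For a nonnegative vector $x$ indexed by $S$, define
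$$M_p(x)=\Big(\frac{\sum_iD_ix_i^p}{\sum_iD_i}\Big)^{1/p},\qquad M_\infty(x)=\max_{i:D_i>0}x_i.$$
Let $\operatorname{cost}_p(f,D)=M_p(\operatorname{lat}(f,D))$, and let $\mathrm{OPT}_p(D)$ be its infimum over all routings.

THEOREM 2.4. *Let $f$ be the scheme of Theorem 2.3 with $\delta=1/(k(2+\ln k))$. For all $p\in[1,\infty]$ and all $D$,*
$$\operatorname{cost}_p(f,D)= O\big(\log k\cdot\min\{p,\log(nU)\}\big)\cdot\mathrm{OPT}_p(D).$$

Sections 3 and 4 prove these two theorems. Section 5 treats the naïve scheme, Section 6 gives lower bounds for all schemes, and Section 7 considers changes to the model.

## 3 Nobody is much worse off

**The scheme:** Let
$$h=\delta\sum_{l\in S}g_l,\qquad u_i=g_i-h.$$
The current of $u_i$ has supply $1-\delta$ at $i$. It delivers $\delta$ to each other source and $1-k\delta$ to $t$. It is acyclic, so it decomposes into paths that start at $i$ and follow the current. Keep the paths that end at $t$, and divide their weights by $1-k\delta$. The result is $f_i$. The whole construction needs $k$ linear systems and $k$ path decompositions.

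For the analysis, regard each edge $e$ as an interval of length $r_e$, and extend potentials linearly along it. Let $\mathcal F$ be the set of continuous functions on this space that vanish at $t$ and are linear on each of finitely many pieces. It is closed under linear combinations, minima and maxima. Derivatives are taken along the intervals, and we ignore finite sets of points inside integrals.

Let $a_i=\max(u_i,0)$. Along a kept path $u_i$ decreases to $u_i(t)=0$, so $u_i$ is positive inside every edge used by $f_i$. Hence $|f_i[e]|\le|a_i'|/(1-k\delta)$ throughout every edge $e$, and
$$K_f(i,j)\le(1-k\delta)^{-2}\int|a_i'a_j'|.$$
By (2.3), Theorem 2.3 is therefore a consequence of the next lemma.

LEMMA 3.1. *For all $i,j\in S$, $\ \int|a_i'a_j'|\le(\ln(1/\delta)+3)\,g(i,j)$.*

We need some elementary potential theory. For $a,b\in\mathcal F$ write $\langle a,b\rangle=\int a'b'$. For a point $x\ne t$, let $La(x)$ be minus the sum of the slopes of $a$ in the directions leaving $x$. This is the current injected at $x$, and it is nonzero at only finitely many points. Integration by parts gives
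$$\langle a,b\rangle=\sum_{x\ne t}La(x)\,b(x).$$
In particular $Lg_i=\mathbf 1_i$ and $\langle g_i,a\rangle=a(i)$. We use three facts.

- **(P1)** *If $La\le Lb$, then $a\le b$.* The function $d=\max(a-b,0)$ satisfies $\langle d,d\rangle=\langle a-b,d\rangle\le0$, so it is zero.
- **(P2)** *If $La\geq 0$ and $Lb\ge0$, then $L\min(a,b)\ge0$.* At a point where the minimum equals $a$, its outgoing slopes are at most those of $a$, and likewise for $b$.
- **(P3)** *For a constant $c\ge0$, the function $d=\max(a-c,0)$ satisfies $Ld=La$ where $a>c$, and $Ld\le0$ elsewhere.* The other points are minima of $d$.

Since $Lu_i\le\mathbf 1_i$, (P3) gives $La_i\le\mathbf 1_i$. The main estimate applies to any two functions of this kind.

LEMMA 3.2. *Let $a,b\in\mathcal F$ be nonnegative, with $La\le\mathbf 1_i$ and $Lb\le\mathbf 1_j$. For every $\lambda>0$, the function $m=\min(\lambda a,b)$ satisfies $\langle m,m\rangle\le\lambda\, g(i,j)$.*

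We first derive Lemma 3.1 from it.

*Proof of Lemma 3.1.* Write $a=a_i$, $b=a_j$ and $\gamma=g(i,j)$. Let $W$ be the set where both $a$ and $b$ are positive. Outside $W$ we have $a'b'=0$. On $W$ put $\theta=b/a$.

The derivative of $\min(\lambda a,b)$ is $\lambda a'$ where $\theta>\lambda$, and $b'$ where $\theta\le\lambda$. So Lemma 3.2 gives, for every $\lambda>0$,
$$Q(\lambda):=\lambda\int_{W\cap\{\theta>\lambda\}}(a')^2+\frac1\lambda\int_{W\cap\{\theta\le\lambda\}}(b')^2\ \le\ \gamma.\tag{3.1}$$
We will also show that
$$\int_W(a')^2\le\frac{4\gamma}\delta,\qquad\int_W(b')^2\le\frac{4\gamma}\delta.\tag{3.2}$$

Assuming (3.2), consider
$$T=Q(\delta)+Q(1/\delta)+\int_\delta^{1/\delta}Q(\lambda)\frac{d\lambda}\lambda+\frac\delta2\int_W\big((a')^2+(b')^2\big).$$
By (3.1) and (3.2), $T\le(2\ln(1/\delta)+6)\gamma$. On the other hand, $T$ is the integral over $W$ of a combination of $(a')^2$ and $(b')^2$. Its coefficients are at least the following.

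| range of $\theta$ | coefficient of $(a')^2$ | coefficient of $(b')^2$ |
|---|---|---|
| $\theta\le\delta$ | $\delta/2$ | $\frac1\delta+\delta+(\frac1\delta-\delta)=2/\delta$ |
| $\delta<\theta\le1/\delta$ | $\delta+(\theta-\delta)=\theta$ | $\delta+(\frac1\theta-\delta)=1/\theta$ |
| $\theta>1/\delta$ | $\delta+\frac1\delta+(\frac1\delta-\delta)=2/\delta$ | $\delta/2$ |

In each row the product of the two coefficients is $1$. Hence $T\ge2\int_W|a'b'|$, which proves the lemma.

*Proof of (3.2).* On $W$ we have
$$\delta g_i\le h<\min(g_i,g_j).$$
In particular $\min(\delta g_i,g_j)=\delta g_i$ on $W$. Lemma 3.2, applied to $g_i$ and $g_j$ with $\lambda=\delta$, gives $\int_W(g_i')^2\le\gamma/\delta$.

Next let $m_0=\min(h,g_i,g_j)$, which equals $h$ on $W$. By (P2), $Lm_0\ge0$. Therefore
$$\int_W(h')^2\le\langle m_0,m_0\rangle\le\langle m_0,g_i\rangle=m_0(i)\le g_j(i)=\gamma.$$
Since $a=g_i-h$ on $W$, we get $\int_W(a')^2\le2\gamma/\delta+2\gamma\le4\gamma/\delta$. The bound for $b$ is symmetric. □

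*Proof of Lemma 3.2.* At all but finitely many points, $m'$ equals $\lambda a'$ or $b'$. Thus $\langle\lambda a-m,b-m\rangle=0$, that is,
$$\langle m,m\rangle=\langle b,m\rangle-\lambda\langle a,b-m\rangle.$$
Since $Lb\le\mathbf 1_j$ and $m\ge0$, the first term is at most $m(j)\le\lambda a(j)$.

For the second term, note that $L(g_i-a)\ge0$, and that $0\le b-m\le b\le g_j$ by (P1). Hence
$$-\langle a,b-m\rangle=\langle g_i-a,b-m\rangle-(b-m)(i)\le\langle g_i-a,g_j\rangle=g(i,j)-a(j).$$
Adding the two bounds gives $\langle m,m\rangle\le\lambda\, g(i,j)$. □

## 4 One scheme fits all norms

Fix $D$ and write $\varphi=\varphi_D$. Theorem 2.3 gives $\operatorname{cost}_p(f,D)=O(\log k)\cdot M_p(\varphi)$. So Theorem 2.4 follows from a bound on how far the equilibrium can be from $\mathrm{OPT}_p$.

LEMMA 4.1. *Let $f$ be any routing and let $q=\ln(2n^3U)$. Then*

*(a) $M_p(\varphi)\le\frac{(p+1)^2}{4p}\operatorname{cost}_p(f,D)\le p\cdot\operatorname{cost}_p(f,D)$ for $1\le p<\infty$;*

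*(b) $M_p(\varphi)\le6q\cdot\operatorname{cost}_p(f,D)$ for $q\le p\le\infty$.*

*Proof of (a).* For a function $\psi$ on the nodes and an edge $e=(v,w)$, write $\nabla_e\psi=\psi(v)-\psi(w)$. Define
$$Z=\sum_iD_i\varphi(i)^p,\qquad\psi=\varphi^{(p+1)/2},\qquad y=\sum_iD_i\,\varphi(i)^{(p-1)/2}f_i.$$
Each $f_i$ is a unit flow from $i$ to $t$, so $\sum_ey[e]\nabla_e\psi=Z$. Applying Cauchy–Schwarz on each edge gives
$$\sum_er_e\,y[e]^2\le\sum_er_e\Big(\sum_iD_i\varphi(i)^{p-1}|f_i[e]|\Big)\operatorname{load}(e)=\sum_iD_i\varphi(i)^{p-1}\operatorname{lat}_i.$$

Let $c_p=(p+1)^2/(4p)$. Cauchy–Schwarz applied to $\int s^{(p-1)/2}ds$ gives the Stroock–Varopoulos inequality $(\nabla_e\psi)^2\le c_p\nabla_e\varphi\,\nabla_e(\varphi^p)$. The flow $\nabla_e\varphi/r_e$ meets the demand $D$, so $\sum_e(\nabla_e\psi)^2/r_e\le c_pZ$. Combining these bounds and using Hölder's inequality,
$$Z^2\le c_pZ\sum_iD_i\varphi(i)^{p-1}\operatorname{lat}_i\le c_pZ^{2-1/p}\Big(\sum_iD_i\operatorname{lat}_i^p\Big)^{1/p}.$$
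This is (a).

*Proof of (b).* Let $\varphi^*=\max_v\varphi(v)$ and $A=\{i\in S:\varphi(i)>\varphi^*/2\}$. We show that $A$ holds a noticeable part of the demand.

By (P3) and (P1), $\max(\varphi-\varphi^*/2,0)\le\sum_{j\in A}D_jg_j$. A unit current is at most $1$ on every edge, so $g_j\le n\max_er_e$. Hence
$$\varphi^*/2\le n\,(\max_er_e)\sum_{j\in A}D_j.$$
All the demand enters $t$, so $\sum_jD_j\le n^2\varphi^*/\min_er_e$. Thus $A$ holds at least a fraction $1/(2n^3U)=\exp(-q)$ of the demand, and $M_q(\varphi)\ge\varphi^*/6$.

For $p\ge q$, part (a) and the monotonicity of power means now give
$$M_p(\varphi)\le\varphi^*\le6M_q(\varphi)\le6q\operatorname{cost}_q(f,D)\le6q\operatorname{cost}_p(f,D).\qquad\square$$

## 5 Naïve can be very unfair

With two sources, our scheme has constant individual ratio on every network. The naïve scheme does not. Part (b) below shows that its failure is not confined to sources whose optimal latency is tiny.

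THEOREM 5.1. *There are arbitrarily large networks with two sources of each of the following kinds.*

*(a) All resistances are $1$, and the naïve scheme has individual ratio $\Omega(n)$.*

*(b) For some demand, the naïve scheme gives one source $\Omega(n^{1/4})$ times the largest latency of any source in the routing of minimum total latency.*

*Proof of (a).* Take a path $v_1,\dots,v_m$ and join each of its nodes to $t$. The sources are $v_1$ and $v_m$. Write $x_s=g_{v_1}(v_s)$ and $y_s=g_{v_m}(v_s)$.

Conservation of current gives $x_s-x_{s+1}=\sum_{l>s}x_l\ge x_{s+1}$, so $x_s-x_{s+1}\ge x_s/2$. Likewise $y_{s+1}-y_s\ge y_{s+1}/2$.

Both sequences satisfy $z_{s-1}+z_{s+1}=3z_s$ for $1<s<m$, so $x_sy_{s+1}-x_{s+1}y_s$ does not depend on $s$. Since $x_2=2x_1-1$ and $y_2=2y_1$, its value is $y_1=g(v_1,v_m)$. Each of the $m-1$ path edges therefore contributes at least $x_sy_{s+1}/4\ge g(v_1,v_m)/4$ to the overlap. Now use (2.3).

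*Proof of (b).* Let $m$ be odd, and take nodes $(s,x)$ for $0\le x\le s\le m$. For $s<m$, join $(s,x)$ to its children $(s+1,x)$ and $(s+1,x+1)$ by edges of resistance $B^{m-s}$. Merge the nodes $(m,x)$ with $x>m/2$ into a source $j$, and the other nodes of row $m$ into $t$. Join $j$ to $t$ by a unit resistance. The second source is $i=(0,0)$, and $n=\Theta(m^2)$.

Fix $m$ and let $B\to\infty$. The potential $g_i$ is $O(B^{m-s})$ on row $s$. So the currents of $g_i$ from a node to its two children differ by $O(1/B)$. In the limit, $f_i$ follows $m$ tosses of a fair coin, with $x$ counting heads.

We also have $0\le g_j\le1$ and $g_j(j)\to1$. At each node above row $m$, $g_j$ is within $O(1/B)$ of its mean over the two children. So $g_j(s,x)$ tends to the conditional probability that heads win the majority.

The overlap is $\sum_e|f_i[e]|\,|\nabla_eg_j|$. In the limit, each toss contributes to it half the probability that the other $m-1$ tosses are tied. Thus $K_f(i,j)=\Omega(\sqrt m)$ for large $B$. Take $D_j=1$ and $D_i>0$ sufficiently small. Then $\varphi_D\le2$ everywhere, while $\operatorname{lat}_i=\Omega(\sqrt m)$. □

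## 6 No other scheme does much better

THEOREM 6.1. *For every large $n$ there is an $n$-node network with unit resistances such that the following holds. For every oblivious scheme $f$ and every $p\in[1,\infty]$, some demand $D$ satisfies*
$$\operatorname{cost}_p(f,D)=\Omega\big(\log n\cdot\min\{p,\log n\}\big)\cdot\mathrm{OPT}_p(D).$$
*Every scheme on this network has individual ratio $\Omega(\log n)$.*

The last sentence follows from the case $p=1$, because $\mathrm{OPT}_1(D)=M_1(\varphi_D)$.

*Proof.* Let $N=128\cdot2^J$. Take a hypercube whose $d<2N$ coordinates are divided into blocks $B_0,\dots,B_J$, where $B_j$ has size $d_j=N/2^j$. The sources are the $2^d$ nodes of the cube. The edges are as follows.

- A cube edge whose direction lies in $B_0$ is replaced by $N$ parallel *lanes*. Lane $s$ has resistance $2^s$, for $0\le s<N$.
- A cube edge whose direction lies in $B_j$, with $j\ge1$, has resistance $4^j$.
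- Each cube node is joined to $t$ by an edge of resistance $N$.

Replacing each edge $e$ by a path of $2r_e$ unit resistances just doubles all latencies, and gives a simple graph with $2^{\Theta(N)}$ nodes. Taking $J$ maximal and padding with leaves, we obtain any large $n$ with $N=\Theta(\log n)$. We work with the graph before subdivision.

Let $\rho=\lfloor\min\{p,N/10\}\rfloor$. Choose a cube node $z$, a set $I_0\subseteq B_0$ of size $10\rho$, and sets $I_j\subseteq B_j$ of size $3$ for $j\ge1$. Let $H$ consist of the cube nodes that agree with $z$ on $I_1\cup\dots\cup I_J$ and differ from $z$ in at most $\rho$ coordinates of $I_0$. Its *core* $H_0$ consists of the nodes that agree with $z$ on all the sets $I_j$, including $I_0$. The demand is $D=\mathbf 1_H$. We will prove two bounds:
$$\mathrm{OPT}_\infty(D)=O(1/\rho)\qquad\text{for every choice of }z,I_0,\dots,I_J;\tag{6.1}$$
$$\frac1{|H_0|}\sum_{x\in H_0}\operatorname{lat}_x(f,D)=\Omega(N)\qquad\text{for some choice.}\tag{6.2}$$
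Since $|H_0|/|H|\ge2^{-10\rho}$ and $\rho\le p$, (6.2) gives $\operatorname{cost}_p(f,D)\ge2^{-10}\cdot\Omega(N)$. Since $\mathrm{OPT}_p\le\mathrm{OPT}_\infty$, the ratio is $\Omega(\rho N)$, as required.

*Proof of (6.1).* The *level* of a node is the number of coordinates in $I_0$ where it differs from $z$. Traffic first takes $\rho$ steps. In step $s=0,\dots,\rho-1$ it raises its level by flipping a uniformly random eligible coordinate of $I_0$, and it uses lane $s$.

After $s$ steps, the traffic that began on level $\ell\le\rho$ is spread over level $\ell+s$, with
$$\binom{10\rho}{\ell}\Big/\binom{10\rho}{\ell+s}\le4^{-s}$$
units at each node that holds any. Here we used $(10\rho-l)/(l+1)\ge4$ for $l<2\rho$. Traffic from different starting levels is on different levels. At least $8\rho$ coordinates are eligible in each step, so an edge in lane $s$ has load at most $4^{-s}/(8\rho)$. These steps therefore have total latency at most $1/(4\rho)$. Afterwards each node holds at most $4^{-\rho}$ units.

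Next, for $j=1,\dots,J$ in turn, the traffic flips each of the three coordinates of $I_j$ with probability $1/2$. Each such step halves the amount per node, since all traffic still agrees with $z$ on that coordinate. Before block $j$, a node holds at most $4^{-\rho}8^{1-j}$ units. So block $j$ adds latency at most $4^j\cdot4^{-\rho}8^{1-j}=8\cdot 2^{-j}4^{-\rho}$.

Finally the traffic goes to $t$, with latency at most $N4^{-\rho}8^{-J}\le128\cdot4^{-\rho}$. Altogether every path has latency $O(1/\rho)$.

*Proof of (6.2).* Removing cycles from the flows increases no latency, so we may assume that each $f_x$ is a distribution over paths that follow its direction. Give weight $w_e=1/d_j$ to edges whose direction lies in $B_j$, and weight $w_e=1$ to edges at $t$. Let $\eta=1/128$, so that all cube edges have weight at most $\eta$.

The *prefix* of a path is its shortest initial segment of weight at least $\eta$. Let $P_x[e]\le|f_x[e]|$ be the probability that the prefix of the path from $x$ contains $e$. Put $P[e]=\sum_xP_x[e]$. Then $\sum_ew_eP[e]\ge\eta2^d$. Counting the lanes, the other cube edges and the edges at $t$, we have
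$$\sum_e\frac{w_e^2}{r_e}\le\frac{2^d}N+\sum_{j\ge1}\frac{2^{d-1}}{N2^j}+\frac{2^d}N\le\frac{3\cdot2^d}N.$$
Cauchy–Schwarz gives
$$\sum_er_eP[e]^2\ge\eta^22^dN/3.\tag{6.3}$$

Now choose $z$ and the sets $I_j$ uniformly and independently, and then choose $x$ uniformly from $H_0$. The node $x$ is uniform and independent of the sets $I_j$. Moreover, $H$ is unchanged if $z$ is replaced by $x$.

Fix $x$, and let $y$ be a source with $P_x[e]P_y[e]>0$ for some $e$. Let $\eta_j$ be the fraction of the coordinates of $B_j$ in which $x$ and $y$ differ. Both prefixes reach an endpoint of $e$ in the cube after weight less than $\eta$, so $\sum_j\eta_j\le3\eta$. By Markov's inequality for $I_0$ and a union bound for the other sets,
$$\Pr[y\notin H\mid x]\le10\eta_0+3\sum_{j\ge1}\eta_j\le30\eta<\tfrac12.$$
Using (2.1) and (6.3), we conclude that
$$\mathbb E[\operatorname{lat}_x(f,D)]\ge2^{-d}\sum_{x,y}\frac12\sum_er_eP_x[e]P_y[e]\ge\frac{\eta^2N}6.$$
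Some choice of $z,I_0,\dots,I_J$ attains at least this average over its core. □

For $p=\infty$, the dependence on $U$ in Theorem 2.4 cannot be removed.

PROPOSITION 6.2. *With unrestricted resistances, there are arbitrarily large networks on which every oblivious scheme has competitive ratio $\Omega(n)$ for $\operatorname{cost}_\infty$.*

*Proof.* Take nodes $v_0,\dots,v_m=t$ and let $B=4m$. Join $v_{j-1}$ to $v_j$ by two paths of two edges each, with all four edges of resistance $B^{-j}$. The sources are $v_0$ and the midpoints of these paths.

For each $j$, the flow of $v_0$ has magnitude at least $1/2$ on one of the two paths. Put demand $B^j$ at the midpoint of that path, and put demand $1$ at $v_0$. The two edges at this midpoint carry total load at least $B^j$. So $v_0$ has latency at least $m/2$.

Alternatively, send the demand of the $j$-th chosen midpoint straight to $v_j$, at latency $1$, and use only the unchosen paths otherwise. The $l$-th unchosen path has load at most $2B^{l-1}$ and latency at most $4/B$. Every source then has latency at most $2$. □

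## 7 The model cannot be stretched

The individual ratio makes sense for other latency functions and for several targets. We still compare each active source with its latency in a routing of minimum total latency.

THEOREM 7.1. *(a) Fix $\alpha>0$ with $\alpha\ne1$, and let the latencies be $r_e\operatorname{load}(e)^\alpha$. There are arbitrarily large single-target networks on which every oblivious scheme has individual ratio $n^{\Omega(1)}$. The implied constant depends on $\alpha$.*

*(b) Let the latencies be $r_e\operatorname{load}(e)$. For every $C$, there is a network with four nodes and two source–target pairs on which every oblivious scheme has individual ratio at least $C$.*

*Proof of (a).* Take a complete ternary tree of height $m$, and join each leaf to $t$ by a unit resistance. The edges from a node of height $s$ to its children have resistance $B^s$. The sources are the leaves and the root. Let $c=1$ if $\alpha>1$, and $c=2$ if $\alpha<1$. In both cases
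$$\beta:=\frac{c^\alpha}{c^\alpha+(3-c)^\alpha}<\frac c3.$$
Select the root, and recursively select $c$ children of every selected internal node. Put unit demands on the set $A$ of selected leaves.

The optimal flow minimizes $\sum_er_e|x_e|^{\alpha+1}$. Its optimality conditions give a potential $\varphi$ with $\varphi(t)=0$, such that each edge carries $(|\nabla_e\varphi|/r_e)^{1/\alpha}$ in the direction in which $\varphi$ decreases. An active source has latency equal to its potential. By the maximum principle, $0\le\varphi\le1$.

Let $B\to\infty$. The leaf potentials tend to $1$ on $A$ and to $0$ elsewhere. At a node of height $s$, multiply the conservation equation by $B^{s/\alpha}$. The term of the parent edge then tends to $0$. By induction on $s$, the potential tends to $0$ at unselected nodes. At selected nodes it tends to the solution $y$ of
$$c(\beta^{s-1}-y)^{1/\alpha}=(3-c)y^{1/\alpha},$$
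which is $y=\beta^s$. The optimal flow is continuous in the demand. So for large $B$, after adding a sufficiently small demand at the root, the root has optimal latency at most $2\beta^m$.

Now fix a scheme. Suppose that some leaf sends at least $1/2$ over its tree edge. When it alone has unit demand, its latency is at least $B/2^{\alpha+1}$ and its optimal latency is at most $1$. This suffices if $B$ is large.

Otherwise every leaf sends at least $1/2$ over its own edge to $t$. A uniformly random selection puts each leaf in $A$ with probability $(c/3)^m$. So for some selection, the root's flow has total magnitude at least $(c/3)^m$ on the edges between $A$ and $t$. Its latency is then at least $2^{-\alpha}(c/3)^m$. The ratio is $\Omega((c/3\beta)^m)$, and $n=\Theta(3^m)$.

*Proof of (b).* Take a cycle $s,a,t,b$ of unit resistances, with a chord $ab$ of resistance $R=4C$. The pairs are $(s,t)$ and $(a,b)$. If the scheme sends at least half of the $(a,b)$ flow over the chord, give that pair unit demand and the other pair none. Its latency is at least $R/4$, against at most $1$ in the optimum.

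Otherwise at least half of the $(a,b)$ flow passes through $s$ or $t$. Give $(s,t)$ demand $1$ and $(a,b)$ demand $\varepsilon$. The two edges at $s$ carry total load at least $1$, and so do the two edges at $t$. Hence $(a,b)$ has latency at least $1/2$.

Splitting the $(s,t)$ demand evenly and using the chord for $(a,b)$ gives total latency $1+R\varepsilon^2$. In any routing, $(s,t)$ has latency at least $1$, which is the effective resistance between $s$ and $t$. So in the optimum $(a,b)$ has latency at most $R\varepsilon$. Let $\varepsilon\to0$. □

## 8 Conclusions

With one target and latencies proportional to load, the logarithmic guarantee of [8] can be given to each source separately. The scheme that does so is also optimal in the worst case, up to constants, for every $\ell_p$-mean of the sources' latencies when the resistances are polynomially bounded.

Several questions remain. We have not determined the best leading constant in the Main Theorem, nor the exact dependence of the ratio for $\operatorname{cost}_\infty$ on a superpolynomial $U$. Theorem 5.1 concerns comparison with the equilibrium, and leaves open the ratio of the naïve scheme for $\operatorname{cost}_p$ when $p>1$. Finally, our lower bound relies on high dimension. Does every planar network admit a scheme with constant individual ratio?

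## References

[1] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, *Fast, fair, and efficient flows in networks*, Operations Research, 55 (2007), pp. 215–225.

[2] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*, Mathematical Association of America, 1984.

[3] M. Englert and H. Räcke, *Oblivious routing for the $L_p$-norm*, in Proceedings of FOCS, 2009.

[4] C. Florescu, R. Kyng, M. Probst Gutenberg, and S. Sachdeva, *Optimal electrical oblivious routing on expanders*, arXiv:2406.07252, 2024. (Sharpens the bounds of [9, 10].)

[5] M. Ghaffari, B. Haeupler, and G. Zuzic, *Hop-constrained oblivious routing*, in Proceedings of STOC, 2021.

[6] G. Goranci, M. Henzinger, H. Räcke, and A. R. Sricharan, *Single electrical routing is an optimal oblivious routing*, arXiv:2612.36280, 2026.

[7] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, *A tight bound on localization of electrical flows*, preprint, 2026.

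[8] P. Harsha, T. P. Hayes, H. Narayanan, H. Räcke, and J. Radhakrishnan, *Minimizing average latency in oblivious routing*, in Proceedings of SODA, 2008.

[9] J. Kelner and P. Maymounkov, *Electric routing and concurrent flow cutting*, Theoretical Computer Science, 412 (2011).

[10] G. Lawler and H. Narayanan, *Mixing times and $\ell_p$ bounds for oblivious routing*, in Proceedings of ANALCO, 2009.

[11] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, in Proceedings of STOC, 2008.

[12] T. Roughgarden, *How unfair is optimal routing?*, in Proceedings of SODA, 2002.

[13] T. Roughgarden and É. Tardos, *How bad is selfish routing?*, Journal of the ACM, 49 (2002), pp. 236–259.

[14] A. Schild, S. Rao, and N. Srivastava, *Localization of electrical flows*, in Proceedings of SODA, 2018.
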